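# Valuation Dynamics on Networks: Selection Thresholds in Stag Hunts

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiyama (2007) studied two players who move their valuations of actions one unit toward realized payoffs and tremble with small probability ε. In a symmetric coordination game whose efficient equilibrium is risk dominated, they select the risk dominant one. We extend this theorem to a necessary and sufficient condition for populations. Players have their own stag hunt payoffs and monotone updating rules on finite grids, and meet in pairs or teams on a connected network. The stationary odds of the efficient equilibrium have exact order $\varepsilon^{R-m}$, where $m$ is the number of disappointments that turn the least patient player. This holds under the unit-step rule. It holds for general monotone rules if the safe action earns at least as much against the risky action as against itself and the network is separating, as is every connected graph with at least three players. Under this payoff condition, $R$ is given by a maximum matching problem. Without it, we compute $R$ for the unit-step rule with two players, or with common payoffs on a graph with a perfect matching. Under the same payoff and network conditions, and with common payoffs, we also find the selection threshold for undiscounted Q-learning with real valuations and a small learning rate.

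**JEL classification:** C72, C73, D83

**Keywords:** Valuation of action, Stag hunt, Stochastic stability, Network, Q-learning

## 1 Introduction

A person who must coordinate with others often knows neither their payoffs nor whom else they deal with. She does know how well her own actions have served her. She can keep one valuation per action, take the action valued more highly, and move its valuation toward the payoff she receives. Occasionally she trembles and takes the other action.

Fujiyama (2007, Theorem 1) analyzes this behavior for two identical players whose integer valuations move in unit steps. If the efficient equilibrium $(A,A)$ is risk dominated by $(B,B)$, then $(B,B)$ is selected. That paper asks about revisions that depend on the size of the error, state-dependent trembles, and finite populations. We treat these three extensions together, with all tremble probabilities of a common order.

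Under the hypotheses of our Theorem 1, selection is decided by two integers. The first, $m$, counts the disappointments needed to turn one player away from $A$, and does not depend on the network. The second, $R$, measures the difficulty of teaching every player that $A$ is good, and does depend on the network. The efficient outcome is selected if $m>R$, the safe outcome is selected if $m<R$, and both persist if $m=R$. In Fujiyama's model this is risk dominance up to one grid step. In larger populations the safe outcome can win even when it is both payoff dominated and risk dominated.

The closest later work concerns Q-learning. Dolgopolov (2024) characterizes the stochastically stable outcomes of two reinforcement learners in the prisoner's dilemma. Xu and Zhao (2026) treat two learners in Bertrand-style games with a unique equilibrium. From this work we borrow the idea of a general rule that approaches its target on a finite grid without overshooting. These papers cover features that we do not, including logit experimentation, discounting and many actions. They do not address selection between strict equilibria in a population. The linear rule of our Theorem 2 is the payoff assessment rule of Sarin and Vahid (1999), who found a tendency toward maximin actions in decision problems without trembles.

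Other behavior rules give other answers. Logit best response selects the risk dominant action on every graph (Young 1998, Chapter 6), although the graph can matter under uniform errors (Jackson and Watts 2002). Aspiration learning favors efficiency (Karandikar et al. 1998). Chasparis (2017) studies stochastic stability when mixed strategies are reinforced directly. Table 1 compares the valuation models.

| | Players | Game | Valuations |
|---|---|---|---|
| Fujiyama | two | symmetric coordination | unit steps |
| Dolgopolov | two | prisoner's dilemma | finite grid |
| Xu and Zhao | two | Bertrand-style | finite grid |
| Theorem 1 | $N$, on a network | asymmetric stag hunt | finite grid |
| Theorem 2 | $N$, on a network | stag hunt | real, linear rule |

*Table 1: Valuation models with rare trembles*

Section 2 sets up the model and Section 3 states the results. Section 4 explains the ideas, and Section 5 lists what remains open. The proofs are in the Appendix.

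## 2 The Model

The players form a set $V=\{1,\dots,N\}$ with $N\ge2$. A *network* is a family $E$ of *teams*, which are subsets of $V$ with at least two members. It is a *graph* if all teams are pairs. We assume throughout that the network is *connected*: for each nonempty $T\subsetneq V$, some team meets both $T$ and $V\setminus T$.

A network is *separating* if no team contains another and, for any two players, some team contains exactly one of them. Every connected graph with $N\ge3$ is separating. So is the family of all teams of a given size $k$, where $2\le k<N$.

In each period one team is drawn, and its members choose $A$ or $B$. Member $i$ receives the following payoff.

| | all teammates play $A$ | some teammate plays $B$ |
|---|---|---|
| $A$ | $a_i$ | $d_i$ |
| $B$ | $c_i$ | $b_i$ |

We assume
$$d_i<\min(b_i,c_i),\qquad \max(b_i,c_i)<a_i .$$
Thus $A$ is efficient and $B$ is safe. Either may be risk dominant. A meeting in which all members play $A$ is a *success*.

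Player $i$ has valuations $v_A^i,v_B^i$ in a finite set $X_i\subset\mathbb R$ that contains her four payoffs. When an action with valuation $v$ earns $\pi$, that valuation becomes $f_i(v,\pi)\in X_i$, and the other stays fixed. We require two properties:

- $f_i(v,\pi)$ lies weakly between $v$ and $\pi$, and differs from $v$ unless $v=\pi$;
- $f_i(v,\pi)$ is nondecreasing in $v$.

Under the *sign rule*, $X_i$ is an interval of integers and $f_i(v,\pi)=v+\operatorname{sgn}(\pi-v)$. Another example is $v+\lambda_i(\pi-v)$ with $0<\lambda_i\le1$, rounded to the grid in the direction of $\pi$.

An action is *greedy* if its valuation is at least that of the other action. Playing a non-greedy action is a *tremble*. Fix $\kappa>0$. Each team is drawn with probability at least $\kappa$, and its members choose independently. A player with two greedy actions takes each with probability at least $\kappa$. Any other player trembles with probability between $\kappa\varepsilon$ and $\varepsilon/\kappa$. All these probabilities may depend on the player and on the *state*, which is the list of all valuations.

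For small $\varepsilon>0$ this defines a Markov chain $P^\varepsilon$. Fujiyama's model is a case with $N=2$, common payoffs, the sign rule and $a+d<b+c$.

## 3 Results

Let $S_0$ be the set of states in which every valuation lies weakly between the two payoffs of its action. The process cannot leave $S_0$. Following Karandikar et al. (1998) and Fujiyama (2007), we call the states in the following two sets *pure strategy states* (PSSs):
$$S_A=\{s\in S_0: v_A^i=a_i\ \forall i\},\qquad S_B=\{s\in S_0: v_A^i<v_B^i=b_i\ \forall i\}.$$
Let $\alpha\in S_A$ be the state with $(v_A^i,v_B^i)=(a_i,c_i)$ for all $i$. Let $\beta\in S_B$ be the state with $(v_A^i,v_B^i)=(d_i,b_i)$ for all $i$. The symbols $O$, $\gtrsim$ and $\asymp$ hide positive constants independent of $\varepsilon$.

**Proposition 1.** *From every initial state, the distribution of the process converges to its unique stationary distribution $\mu^\varepsilon$. This is supported in $S_0$, and $\mu^\varepsilon(S_A\cup S_B)=1-O(\varepsilon)$.*

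We say that $A$ is *selected* if $\mu^\varepsilon(S_A)\to1$ as $\varepsilon\to0$, and likewise for $B$.

Write $U_i=f_i(\cdot,a_i)$ and $D_i=f_i(\cdot,d_i)$, with powers denoting iteration. Define the positive integers
$$m=\min_i\min\{k:D_i^k(a_i)\le c_i\},\qquad n_i=\min\{k:U_i^k(d_i)\ge b_i\}.$$
Define $\bar m$ and $l_i$ in the same way as $m$ and $n_i$, with both thresholds replaced by $\min(b_i,c_i)$. Under the sign rule,
$$m=\min_i(a_i-c_i),\qquad n_i=b_i-d_i,\qquad l_i=\min(b_i,c_i)-d_i .$$

For a multiset $x$ of teams, let $\deg_x(i)$ count its teams that contain $i$. Given a vector $k$ of nonnegative integers, $x$ is a *$k$-packing* if $\deg_x(i)\le k_i$ for all $i$. Let $\nu(k)$ be the largest size of a $k$-packing, and put
$$W(k)=\sum_i k_i-\nu(k).$$
A scalar in place of a vector denotes a constant vector. On a graph, $\nu(k)$ is the size of a maximum matching with vertex capacities $k$.

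The next result needs no further assumption.

**Proposition 2.** *We have $\mu^\varepsilon(S_A)=O(\varepsilon^{W(l)+1-\bar m})$. Hence $B$ is selected if $\bar m\le W(l)$, and in particular if $N\ge2\bar m$.*

Our main theorem gives the exact order.

**Theorem 1.** *Assume one of the following.*

- *(H1) $c_i\ge b_i$ for all $i$, and either the network is separating or $c_i=b_i$ for all $i$.*
- *(H2) Every player uses the sign rule.*

*Then there is an integer $R$, depending only on the network, payoffs and updating rules, such that*
$$\frac{\mu^\varepsilon(S_A)}{\mu^\varepsilon(S_B)}\asymp\varepsilon^{R-m}.$$
*Thus $A$ is selected if and only if $m>R$, and $B$ is selected if and only if $m<R$. The expected time from $\alpha$ to $S_B$ has order $\varepsilon^{-m}$, and that from $\beta$ to $S_A$ has order $\varepsilon^{-R}$. Moreover:*

1. *If $c_i\ge b_i$ for all $i$, then $R=N+W(n-1)$.*
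2. *Under (H2) with $N=2$, we have $R=1+\max\{l_1,\ l_2,\ \lceil (n_1+n_2)/2\rceil\}$.*
3. *Under (H2) on a graph, with common payoffs and $c<b$,*
$$W(l)+1\le R\le W(l)+1+b-c.$$
*If the graph has a perfect matching, then $R=N(c-d)/2+b-c+1$.*

In Fujiyama's model, part 2 gives odds of order $\varepsilon^{(b+c)-(a+d)+1}$. This recovers Theorem 1 of that paper, whose tree comparison produces the same exponent. If the assumption $a+d<b+c$ is dropped, $A$ is selected exactly when $a+d\ge b+c+2$.

To see the role of the network, take the sign rule with $a=12$, $b=c=3$ and $d=0$. Here $A$ is both payoff dominant and risk dominant, and $m=9$. Four players on a line have $R=8$ and select $A$. Four players on a star have $R=10$ and select $B$. Six or more players select $B$ on every connected network.

Finally we remove the grid. Put
$$\rho=N-\max\Big\{\sum_{e\in E}x_e:\ x\ge0,\ \sum_{e\ni i}x_e\le1\ \ \forall i\Big\}.$$
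Thus $\rho=N/2$ on a graph with a perfect matching, and $\rho=N-1$ on a star. When the teams are all sets of size $k$, we have $\rho=N(1-1/k)$.

**Theorem 2.** *Assume common payoffs and (H1). Let valuations be real, start in $S_0$, and follow $f(v,\pi)=v+\lambda(\pi-v)$. Suppose*
$$\frac{c-d}{a-d}<\Big(\frac{a-b}{a-d}\Big)^{\rho}.\tag{1}$$
*Then, for each sufficiently small fixed $\lambda>0$, the periods in which every player strictly prefers $A$ almost surely have lower density $1-O(\varepsilon)$. If the reverse strict inequality holds, the same is true of $B$.*

For two players $\rho=1$, and (1) says that $A$ is risk dominant. For $N\ge3$ we have $\rho\ge N/2>1$, so (1) is strictly more demanding.

## 4 Informal Sketches of Proofs

The process waits at a PSS until somebody trembles, so the first tremble comes for free. With this accounting, only two transition costs matter in Theorem 1.

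To destroy the efficient convention it suffices to disappoint one player $m$ times. She then disappoints her partners, and $B$ spreads. The difficulty is that players who meet at $B$ may be disappointed in turn and all return to $A$ together. In a separating network, meetings can be ordered so that a player who prefers $B$ always survives.

To build the efficient convention when $c_i\ge b_i$, every player $i$ must tremble in $n_i$ successes. One tremble is refunded for each success that starts from a PSS. The process stays at a PSS as long as each player $i$ has had at most $n_i-1$ successes. Maximizing the refunds is therefore a packing problem. When $c_i<b_i$, a player who already prefers $A$ can also wear down a partner's valuation of $B$, which explains parts 2 and 3.

With real valuations the same arguments determine the exponents up to an error depending only on $N$. This error is negligible when $\lambda$ is small.

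## 5 Concluding Remarks

Valuation learners need not select the risk dominant action once there are more than two of them. Under Theorem 1, the efficient convention is only as durable as its least patient member, whereas leaving the safe convention requires every member to learn. The resulting effect of group size agrees in direction with the experiments of Van Huyck, Battalio and Beil (1990).

Some cases remain open. Outside (H1) and (H2), we prove only Propositions 1 and 2. Some restriction is needed: the example at the end of the Appendix shows that Theorem 1 can fail for two players with $c>b$ and steps of size two. Under the sign rule with some $c_i<b_i$, the integer $R$ is the value of a finite shortest path problem, but we have closed forms only in the cases stated. Discounted Q-learning and trembles of unequal orders are not covered.

## Appendix

### Preliminaries

We work in $S_0$. A *move* is a choice of a team and of its members' actions, excluding tremble-free choices at a PSS, which change nothing. Its *cost* is its number of trembles, less one if it starts at a PSS. A move or path of cost zero is *free*. Let $r(s,Z)$ be the least cost of a path from $s$ to $Z$, and define
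$$R=1+r(\beta,S_A).$$

Let $Q$ be the chain of moves. We have $P^\varepsilon(s,\cdot)=(1-\theta(s))\delta_s+\theta(s)Q(s,\cdot)$, where $\theta\asymp\varepsilon$ on PSSs and $\theta=1$ elsewhere. A move of cost $j$ has $Q$-probability of order $\varepsilon^j$.

**Claim 1.** *For every $k$,*
$$W(k)=\min_x\Big\{\sum_i\max(k_i,\deg_x(i))-|x|\Big\},$$
*where $x$ ranges over all multisets of teams. Also, $W$ is nondecreasing and $W(k)\ge\frac12\sum_ik_i$.*

*Proof.* This is the usual argument relating matchings to edge covers. Deleting at most $\sum_i(\deg_x(i)-k_i)^+$ teams from $x$ leaves a $k$-packing, so the expression is at least $W(k)$. A largest packing attains $W(k)$. Monotonicity follows from the formula. Finally, $2\nu(k)\le\sum_ik_i$. □

Let $G_A$ be the set of states in which every player strictly prefers $A$, and define $G_B$ likewise. At a state $s\notin G_A\cup\{\beta\}$, define a *descending move* as follows.

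- **(a)** If $s\in S_B$, a player with $v_A^i>d_i$ trembles while her teammates play $B$.
- **(b)** If $s\in G_B\setminus S_B$, a team containing a player with $v_B^i\ne b_i$ meets, and all its members play $B$.
- **(c)** If $s\notin G_B$, let $T$ be the set of players who strictly prefer $B$. If there are none, let $T$ consist of one indifferent player. Then $\emptyset\ne T\ne V$. Choose a team meeting both $T$ and its complement. Its members in $T$ play $B$, and the others play $A$.

In (c), if the network is separating and $|T|\ge2$, we choose a team that does not contain $T$. To see that this is possible, suppose a team $e'$ meets both sides and contains $T$. Take a team $e$ containing exactly one of two given members of $T$. It is not contained in $T$, since otherwise $e\subsetneq e'$. Hence $e$ has the required properties.

**Claim 2.** *Descending moves are free and lead to $G_A\cup\{\beta\}$. Every state has a free path to $S_A\cup\{\beta\}$ and a tremble-free path to $S_A\cup S_B$.*

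*Proof.* The only tremble occurs in (a), at a PSS. Each descending move lowers
$$\Big(\sum_iv_A^i,\ \sum_i|v_B^i-b_i|\Big)\tag{2}$$
lexicographically. In (c) this holds because each player choosing $A$ has $v_A^i\ge v_B^i>d_i$ and receives $d_i$. The state space is finite, so the descent terminates. From any state where $A$ is greedy for everyone, tremble-free successes lead to $S_A$. For the last assertion, stop at the first PSS. □

### Proof of Proposition 1

Every action profile of every team has positive probability. From any state, let each player play $A$ against $B$ sufficiently often, and then let each team play all $B$ sufficiently often. This leads to $\beta$, which has a self-loop. So there is a unique recurrent class, and it is aperiodic and contained in $S_0$.

The process leaves $S_A\cup S_B$ with probability $O(\varepsilon)$ per period. By Claim 2 it returns in bounded expected time. This gives the last assertion. □

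### Proof of Proposition 2

The two lemmas below adapt the radius–coradius argument of Ellison (2000) to $Q$.

**Lemma 1.** *Suppose every state has a free path to $Z$. From any state, the moves up to the first visit to $Z$ at a positive time have total cost at least $k$ with probability $O(\varepsilon^k)$.*

*Proof.* The expected number of these moves is bounded. Hence the probability that the first costly move among them exists and has cost $j$ is $O(\varepsilon^j)$. Let $u_k$ be the supremum over starting states of the probability in question, with $u_k=1$ for $k\le0$. The Markov property gives $u_k\le\sum_{j=1}^NO(\varepsilon^j)u_{k-j}$ for $k\ge1$. Induction completes the proof. □

**Lemma 2.** *If $r(s,\beta)\le M-1$ for all $s$, then $\mu^\varepsilon(S_A)=O(\varepsilon^{R-M})\,\mu^\varepsilon(\beta)$. Suppose in addition that:*

- *(i) every state of $S_B$ has a free path to $\beta$;*
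- *(ii) $r(\alpha,S_B)\ge M-1$;*
- *(iii) if $M\ge2$, every state of $S_A$ has a free path to $\alpha$.*

*Then $\mu^\varepsilon(S_A)/\mu^\varepsilon(S_B)\asymp\varepsilon^{R-M}$. The expected times from $\alpha$ to $S_B$ and from $\beta$ to $S_A$ have orders $\varepsilon^{-M}$ and $\varepsilon^{-R}$.*

*Proof.* The stationary distribution $\tilde\mu$ of $Q$ is proportional to $\theta\mu^\varepsilon$. Ratios of masses of PSSs therefore have the same order under $\tilde\mu$ and $\mu^\varepsilon$.

The ratio $\tilde\mu(S_A)/\tilde\mu(\beta)$ is the expected number of visits to $S_A$ in an excursion of $Q$ from $\beta$. Such an excursion meets $S_A$ with probability of order $\varepsilon^{R-1}$. The upper bound is Lemma 1 with $Z=S_A\cup\{\beta\}$, and the lower bound comes from a cheapest simple path. From any state, $Q$ reaches $\beta$ within a bounded number of moves with probability $\gtrsim\varepsilon^{M-1}$. It therefore does so in $O(\varepsilon^{1-M})$ expected moves. This proves the first assertion.

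Now assume (i)–(iii). If $M=1$, a single visit to $S_A$ gives the matching lower bound. If $M\ge2$, then (iii) gives $r(\beta,\alpha)=R-1$, so the excursion meets $\alpha$ with probability $\gtrsim\varepsilon^{R-1}$. By (ii) and Lemma 1 with $Z=\{\alpha\}\cup S_B$, it then visits $\alpha$ an expected $\gtrsim\varepsilon^{1-M}$ times before reaching $S_B$. In both cases $\tilde\mu(S_A)/\tilde\mu(\beta)\asymp\varepsilon^{R-M}$. By (i) and stationarity, $\tilde\mu(S_B)\asymp\tilde\mu(\beta)$.

A move from a PSS takes an expected time of order $1/\varepsilon$, and any other move takes one period. The counts above therefore give the time from $\alpha$ to $S_B$. Reaching $S_A$ from $\beta$ takes order $\varepsilon^{1-R}$ excursions. Each has a bounded expected number of moves when stopped at $S_A\cup\{\beta\}$, and starts at a PSS. This gives the other time. □

**Step 1: $r(s,\beta)\le\bar m-1$ for all $s$.** By Claim 2 we may assume $s\in S_A$. Let player $j$ attain $\bar m$. Whenever the state is in $G_A$, let a team containing $j$ meet, with one other member trembling. At other states use descending moves.

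All these moves lower (2), so the path reaches $\beta$. The valuation $v_A^j$ never rises. After $\bar m$ moves from $G_A$ it is at most $\min(b_j,c_j)$, and $G_A$ cannot be visited again. Each such move costs at most one, and the first is free.

**Step 2: $R-1\ge W(l)$.** Take a path from $\beta$, stopped on first reaching $S_A$. Let $t_i$ count the successes in which $i$ trembles. Let $x$ list the teams of those successes that start from a PSS. Then
$$\text{cost}\ge\sum_it_i-|x|.\tag{3}$$
The successes in $x$ start from $S_B$, so $t_i\ge\deg_x(i)$. After $k<l_i$ successes of player $i$, monotonicity gives
$$v_A^i\le U_i^k(d_i)<\min(b_i,c_i)\le v_B^i .$$
She therefore needs at least $l_i$ successes, and trembles in the first $l_i$ of them. Claim 1 shows that the right side of (3) is at least $W(l)$.

Lemma 2 with $M=\bar m$ now gives the stated bound. Finally, $W(l)\ge N/2$ by Claim 1. □

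### Proof of Theorem 1

**Lemma 3.** *Assume (H1) or (H2). If $s\notin G_A$ and*
$$\min(v_A^i,v_B^i)\le c_i\quad\text{for all }i,\tag{4}$$
*then descending moves from $s$ never enter $G_A$, and hence lead to $\beta$. Under (H1), condition (4) holds throughout $S_0$.*

*Proof.* In a descending move, $B$ is played only by players for whom it is greedy. By (4) they have $v_A^i\le c_i$. No $v_A^i$ rises, and the other players' $v_B^i$ do not change. So (4) is preserved.

It remains to find a player for whom $B$ is greedy after the move. In (a), take the trembler. In (c) with $T=\{i\}$, player $i$ receives $c_i\ge v_A^i$, so $v_B^i$ stays at least $v_A^i$.

In the remaining cases every member of $T$ strictly prefers $B$, where we put $T=V$ in (b). Under the sign rule, $v_B^i$ falls by at most one, so $B$ stays greedy for these players. If $b_i=c_i$ for all $i$, no $v_B^i$ changes. In a separating network, some member of $T$ is outside the chosen team and is unaffected. For (b), note that $V$ cannot be a team of a separating network.

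Under (H1) we have $v_B^i\le c_i$, which gives the last assertion. □

**Lemma 4.** *Under (H1) or (H2), all hypotheses of Lemma 2 hold with $M=m$.*

*Proof.* **Step 1: Every state of $S_A$ has a free path to $\alpha$ or $\beta$, and to $\alpha$ if $m\ge2$.** Let a player with $v_B^i\ne c_i$ tremble alone. This is free. It moves $v_B^i$ toward $c_i$ and sets $v_A^j=D_j(a_j)$ for each teammate $j$.

If $A$ is still greedy for everyone, free successes return to $S_A$, and we repeat. This is always the case under (H2), since $a_j-1\ge\max(b_j,c_j)$. It is also the case under (H1) with $m\ge2$, since $D_j(a_j)>c_j\ge v_B^j$. Otherwise (H1) holds and the state has left $G_A$, so Lemma 3 applies.

**Step 2: $r(\alpha,\beta)\le m-1$.** Let $j$ attain $m$. Let a team containing $j$ meet repeatedly, with one other member trembling, until the state leaves $G_A$. All $v_B^i$ remain equal to $c_i$. This takes at most $m$ moves, the first of which is free. Lemma 3 then gives a free path to $\beta$. With Step 1 and Claim 2, we obtain $r(s,\beta)\le m-1$ for every $s$.

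**Step 3: $r(\alpha,S_B)\ge m-1$.** Follow a path from $\alpha$ until it first leaves $G_A$. At that time some player $j$ has $v_A^j\le v_B^j$.

Under (H1), $v_A^j$ has fallen from $a_j$ to at most $c_j$ since the last visit to $S_A$. By monotonicity, $j$ has received $d_j$ at least $m$ times since then. Each occasion requires a tremble, and only one of these moves can start at a PSS.

Under (H2), put
$$\Phi=(a_j-1-v_A^j)^++(v_B^j-c_j)^+ .$$
This starts at zero, ends at $a_j-c_j-1$ or more, and rises by at most one per move. The first term rises only through a teammate's tremble at a state that is not a PSS. The second rises only when $j$ and a teammate both play $B$, which requires two trembles. So every increase costs at least one.

**Step 4: Every state of $S_B$ has a free path to $\beta$.** Under (H1), use Lemma 3. Under (H2), $B$ remains greedy for everyone after a move of type (a). If that move changes some $v_B^i$, one meeting of the same team at $B$ restores it. We are back in $S_B$ at no cost with smaller $\sum_iv_A^i$, and can repeat. □

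Lemmas 2 and 4 and Proposition 1 prove the assertions on odds, selection and waiting times. It remains to compute $R$.

**Proof of part 1.** For the upper bound, start at $\beta$ and play one success for each entry of a largest $(n-1)$-packing. The state remains in $S_B$. Continue with successes, cycling through the teams, until $S_A$ is reached. Since $v_B^i=b_i$ throughout, player $i$ trembles exactly $n_i$ times. At least $\nu(n-1)+1$ moves start at a PSS. Hence
$$R\le\sum_in_i-\nu(n-1)=N+W(n-1).$$

For the lower bound, take a path and numbers $t_i$ as in (3). Here $l_i=n_i$, so $t_i\ge n_i$. Let $x'$ list the successes that start from a PSS strictly before the last visit to $S_B$. Then $|x|\le|x'|+1$. At that last visit $v_A^i<b_i$, and $v_B^i\ge b_i$ always holds. So each player must tremble in a further success, and $t_i\ge\deg_{x'}(i)+1$. By (3) and Claim 1,
$$\text{cost}\ge N+\sum_i\max(n_i-1,\deg_{x'}(i))-|x'|-1\ge N+W(n-1)-1.\qquad□$$

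For parts 2 and 3, the sign rule is used and all teams are pairs. Put
$$p_i=v_A^i-d_i,\qquad q_i=(b_i-v_B^i)^+,\qquad \Psi=\sum_i(p_i+q_i).$$
If $A$ is greedy for $i$, then $p_i+q_i\ge n_i$ and $p_i\ge l_i\ge1$. Take a path from $\beta$, stopped on first reaching $S_A$, and let $C$ be its accumulated cost. Let $\sigma$ be the first time at which $A$ is greedy for both members of some team.

**Claim 3.** *Up to time $\sigma$ we have $\Psi\le2C+1$. If $N=2$, then $\Psi\le2C$ at time $\sigma$.*

*Proof.* Before $\sigma$, a success costs at least one, raises $\sum p_i$ by at most two, and leaves $\sum q_i$ unchanged. A meeting at $(B,B)$ raises neither sum. A meeting at $(A,B)$ raises $\sum q_i$ by at most one, and lowers $\sum p_i$ by one unless the player choosing $A$ has $p_i=0$. In that case she trembles.

So each move raises $\Psi$ by at most twice its cost, with one exception. The exception is a lone tremble from $S_B$ by a player with $p_i=0$, which may raise $\sum q_i$ from $0$ to $1$. The same case check shows that $\sum p_i+(\sum q_i-1)^+$ rises by at most twice the cost of every move, without exception. This gives $\Psi\le2C+1$.

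Let $N=2$. We show that $\Psi\le2C$ from the first costly move until $\sigma$. Just before that move, $p_1=p_2=0$ and $\Psi\le1$. If $\Psi=0$, the bound holds after the move. If $\Psi=1$, the state is not a PSS. The move then costs the number of players choosing $A$ and raises $\Psi$ by at most that number, so $\Psi\le1+C\le2C$.

Later moves preserve the bound unless they are exceptional. After an exceptional move by $i$, the other player $j$ satisfies $\Psi\le p_j+1$. Each success so far has cost at least one, so $p_j\le C$ and $\Psi\le C+1\le2C$. Finally, $C\ge1$ at time $\sigma$, since a success must have occurred. □

**Proof of part 2.** Put $k=\max\{l_1,l_2,\lceil(n_1+n_2)/2\rceil\}$. Step 2 in the proof of Proposition 2 gives $R-1\ge W(l)=\max(l_1,l_2)$. Claim 3 gives $2(R-1)\ge n_1+n_2$. So $R-1\ge k$.

For the converse assume $n_1\ge n_2$, so that $n_2\le k\le n_1$. From $\beta$, play $n_2$ successes at cost one each. Player 2 is now indifferent. Play $k-n_2$ further successes. After each of the first $n_1-k\le k-n_2$ of these, insert a meeting in which player 1 plays $B$ and player 2 plays $A$.

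Each insertion returns $v_A^2$ from $b_2+1$ to $b_2$. It also raises $q_1$ by one, because $n_1-k\le n_1-l_1=(b_1-c_1)^+$. It is free, since $p_1+q_1<n_1$ before it. Action $A$ stays greedy for player 2, so each further success costs at most one. At the end $p_1+q_1=n_1$, so $A$ is greedy for both players, and free successes lead to $S_A$. The total cost is at most $k$. □

**Proof of part 3.** Here $l=c-d$ and $n=b-d>l$. We already know that $R-1\ge W(l)$.

For the upper bound, start at $\beta$ and play the successes of a largest $l$-packing $x$. This costs $|x|$ and stays in $S_B$. Take any edge $\{i,j\}$. By maximality one endpoint, say $i$, has $\deg_x(i)=l$. Play $n-\deg_x(j)$ successes on this edge. Each costs one, because either the state is in $S_B$ or $A$ is already greedy for $i$. Free successes then raise both valuations of $A$ to $a$. Call $i$ and $j$ *converted*.

Take an unconverted player $k$ with a converted neighbor $h$. Repeat the following $b-c$ times: $h$ plays $A$ against $k$'s $B$, and then restores $v_A^h=a$ by a success with a converted neighbor. These moves are free, since $v_A^k\le c$ and $a-1\ge b$. They lower $v_B^k$ to $c$. Next, $l-\deg_x(k)$ successes on $\{h,k\}$, at cost one each, make $k$ indifferent. Free successes convert her.

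By connectedness we reach $S_A$, at total cost
$$|x|+(b-c)+\sum_k(l-\deg_x(k))=W(l)+b-c .$$

Now suppose there is a perfect matching. Then $N$ is even and $W(l)=Nl/2$. On any path, let $\{i,j\}$ be a team that defines $\sigma$. Claim 3 gives $2C\ge2n+\sum_{k\ne i,j}p_k-1$ at that time. Afterwards each $k\ne i,j$ must tremble in at least $(l-p_k)^+$ successes. A success costs at least half its number of trembles, since one that starts from $S_B$ has two trembles. Hence
$$2(R-1)\ge2n+(N-2)l-1=Nl+2(b-c)-1 .$$
Integrality gives $R-1\ge Nl/2+b-c$, which matches the upper bound. □

### Proof of Theorem 2

Fix $\lambda\in(0,1)$, and define $m$, $n$, $G_A$ and $G_B$ as before. Constants may depend on $\lambda$, but not on $\varepsilon$ or the starting state. Choose $\eta>0$ so small that
$$D^{m-1}(a-\eta)>c,\quad D^{m+1}(a)<c-\eta,\quad U^{n-1}(d+\eta)<b,\quad U^{n+1}(d)>b+\eta .$$
Put
$$Z_A=\{v_A^i\ge a-\eta\ \forall i\}\subset G_A,\qquad Z_B=\{v_A^i\le d+\eta\ \forall i\}\subset G_B .$$

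We use two observations. First, the proof of Lemma 1 does not need a finite state space. It needs only a uniformly bounded expected number of moves, and probability $O(\varepsilon^j)$ for a move of cost $j$.

Second, consider a period starting in $G_A$ or $G_B$. Conditional on the past and on a tremble occurring, a specified team meets with a specified set of $j\ge1$ tremblers with probability of order $\varepsilon^{j-1}$. Summing over periods gives the same estimate for the first period with a tremble, provided the set has not been left earlier.

**Step 1: The mean time to leave $G_A$ is $\gtrsim\varepsilon^{-m}$ and $O(\varepsilon^{-m-2})$.** From any state of $G_A$, boundedly many tremble-free successes lead to $Z_A$. Leaving $G_A$ from $Z_A$ requires some player to receive $d$ at least $m$ times, and hence at least $m$ trembles. Apply Lemma 1 with periods as moves, trembles as costs, and $Z=Z_A\cup(S_0\setminus G_A)$. Each excursion from $Z_A$ leaves $G_A$ with probability $O(\varepsilon^m)$. This gives the lower bound.

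For the upper bound, boundedly many lone trembles by player 1 bring $v_B^1$ to at least $c-\eta$, unless $G_A$ is left earlier. With probability bounded below, the next trembles are of this kind. Then, with probability $\gtrsim\varepsilon^{m+1}$, she receives $d$ in consecutive periods until $G_A$ is left, which takes at most $m+1$ periods. Each attempt takes expected time $O(1/\varepsilon)$.

**Step 2: Descent outside $G_A$.** We redefine moves. Outside $G_A\cup G_B$, a move is one period, and its cost is the number of trembles. From $G_B$, a move lasts through the first period in which somebody trembles or the state leaves $G_B$. Its cost is $(\text{trembles}-1)^+$. A move has expected duration $O(1/\varepsilon)$, and has cost $j\ge1$ with probability $O(\varepsilon^j)$.

Call a move from outside $G_A\cup G_B$ *good* if it is a descending move of type (c). Call a move from $G_B\setminus Z_B$ *good* if it ends without a tremble, or with a lone tremble by a player with $v_A^i>d+\eta$. Each move from these states is good with probability bounded below. By the argument of Lemma 3, a good move never enters $G_A$.

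A good move in which somebody plays $A$ lowers $\sum_iv_A^i$ by at least $\lambda\eta$. Any other good move leaves this sum unchanged and ends outside $G_B$, so somebody plays $A$ in the next good move. Thus, from any state outside $G_A$, the process reaches $Z_B$ before $G_A$, within a bounded number of moves, with probability bounded below.

It follows that the number of moves needed to reach $Z_B\cup G_A$ has uniformly geometric tails. This set cannot be left without a tremble, and periods with trembles have upper density $O(\varepsilon)$. Every period outside $G_A\cup G_B$ is a move. By the strong law for martingale differences, such periods almost surely have upper density $O(\varepsilon)$.

**Step 3: The mean time to enter $G_A$ from outside is $\gtrsim\varepsilon^{-W(n)}$ and $O(\varepsilon^{-W(n)-2N-1})$.** By Step 2, the process first reaches $Z_B$ with probability bounded below. On any path from $Z_B$ to $G_A$, each player trembles in at least $n$ successes, since $U^{n-1}(d+\eta)<b$. Let $x$ list the successes played from $G_B$. Inequality (3) and Claim 1 show that the path costs at least $W(n)$. Lemma 1 with $Z=Z_B\cup G_A$ gives the lower bound.

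For the upper bound, start in $Z_B$ and let $x$ be a largest $(n-1)$-packing. With probability $\gtrsim\varepsilon^{\sum_i\deg_x(i)-|x|}$, the next $|x|$ moves end in the successes listed in $x$. Indeed, all $v_A^i$ stay below $b$ along the way, so each of these moves ends with a tremble.

Next, with probability bounded below, boundedly many meetings at $B$ bring every $v_B^i$ to at most $b+\eta$. A bounded string of consecutive successes then enters $G_A$, with player $i$ trembling at most $n+1-\deg_x(i)$ times. The whole attempt takes expected time $O(1/\varepsilon)$ and succeeds with probability
$$\gtrsim\varepsilon^{N(n+1)-|x|}=\varepsilon^{W(n-1)+2N}\ge\varepsilon^{W(n)+2N}.$$
By Step 2, attempts can be repeated from any state outside $G_A$. This proves the upper bound.

**Step 4: Conclusion.** Stays inside and outside $G_A$ alternate. The bounds on their means are uniform in the starting state, so for fixed $\varepsilon$ their conditional second moments are bounded. The strong law for martingale differences therefore applies to their lengths.

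If $m\ge W(n)+2N+2$, the periods outside $G_A$ have upper density $O(\varepsilon)$. If $W(n)\ge m+3$, the periods in $G_A$ have upper density $O(\varepsilon)$, and by Step 2 so do all periods outside $G_B$.

Put $\tau=-\log(1-\lambda)$. Then
$$m=\Big\lceil\frac1\tau\log\frac{a-d}{c-d}\Big\rceil,\qquad n=\Big\lceil\frac1\tau\log\frac{a-d}{a-b}\Big\rceil .$$
Scaling an optimal fractional packing by $n$ and rounding down gives $\rho n\le W(n)\le\rho n+|E|$. As $\lambda\to0$, the difference $m-W(n)$ therefore tends to $+\infty$ under (1), and to $-\infty$ under the reverse inequality. □

### An example outside (H1) and (H2)

Let $N=2$, $(a,b,c,d)=(5,2,4,0)$ and $X_i=\{0,\dots,5\}$. Let valuations move two units toward the payoff, without overshooting. Then $m=1$. Write states as $(v_A^1,v_B^1;v_A^2,v_B^2)$.

Start from a state of $S_A$ with $v_B^1,v_B^2\in\{2,4\}$, such as $\alpha$. A lone tremble by player 2 gives $(3,2;5,4)$ or $(3,4;5,4)$. The only free continuations are
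$$(3,2;5,4)\to(5,2;5,4),$$
$$(3,4;5,4)\to(3,4;3,4)\to(3,2;3,2)\to(5,2;5,2).$$
A tremble by player 1 is symmetric. So free moves from $\alpha$ never reach $S_B$, and they return to $S_A$ at least every fourth move. The expected time from $\alpha$ to $S_B$ is therefore $\gtrsim\varepsilon^{-2}$, although $m=1$.
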